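# Optimal Interval Policies for Adaptive Clinical Trials: A Tangent-Line Approach

Claude

*Autonomous unpublished manuscript*

Wang and Zenios model an adaptive clinical trial as a discounted sequential test with a finite menu of experiments. Their main theorem states that an interval policy is optimal, and that as the belief increases this policy moves down and then up an efficient frontier, one experiment at a time. We give a short proof of the full theorem. We describe the candidate value function by its tangent lines, indexed by slope. The range of slopes is known in advance, so the free boundaries disappear from the domain of the problem. What remains is one scalar equation, whose solvability follows from two trivial solutions of a differential equation. The argument needs no experiment-by-experiment pasting, no ordering of trial functions and no estimate of their growth near the extreme beliefs.

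*Key words*: adaptive design, sequential hypothesis testing, stochastic control, free boundary, Legendre transform.

## 1. Introduction

The sponsor of an adaptive trial repeatedly decides whether to continue and, if so, how much information to buy. A larger experiment costs more per unit of time but brings the final decision closer. Wang and Zenios (henceforth WZ) study this trade-off in a Bayesian diffusion model, and their Theorem 2 identifies the optimal policy.

Their proof fixes a tentative lower stopping belief and builds a trial value function one experiment at a time, with four cases at each switch. Five lemmas then establish that the trial functions are smooth, convex and ordered, and that they lie above the terminal reward when the tentative belief is small. Finally, one member of the family is chosen to touch the reward a second time. Much of this work arises because the second point of contact is unknown and the differential equation is singular at beliefs 0 and 1.

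In this paper we exchange the roles of belief and slope. The stopping beliefs are unknown, but the slopes of the value function there are known: they are the slopes of the two linear pieces of the terminal reward. With the slope as independent variable, the equation is posed on a fixed compact interval, and the singular beliefs 0 and 1 become constant solutions. These two solutions miss the required end condition on opposite sides, so a solution between them meets it.

**Our Contributions.** First, we replace the construction and the five lemmas by this single application of the intermediate value theorem. Second, we cover arbitrarily large penalties by a short truncation argument. Third, we include the verification step, which gives optimality among all admissible policies. The theorem is due to WZ and our contribution is the proof, which uses only three textbook facts, stated in §EC.1.1.

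**The Organization of the Paper.** §2 discusses earlier work, §3 sets up the control problem, §4 states the theorem and explains the idea of the proof, and §5 comments on the method. The complete proof is in the Electronic Companion.

## 2. Literature Review

We draw on two lines of work, one for the problem and one for the method.

**Sequential Testing with Controlled Information.** The continuous-time testing problem with one experiment goes back to Shiryaev (1967). Moscarini and Smith (2001) add discounting and a continuum of experimentation levels with strictly convex cost. Two ideas used below are theirs. The control can be eliminated from the Bellman equation, leaving the curvature of the value function determined by its height and the belief. Moreover, the optimal level increases with the value, so it inherits the U-shape of a convex function. Their cost assumption excludes a finite menu, and they pose the free-boundary problem in the belief variable.

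Harrison and Sunar (2015) treat a finite menu in an investment problem and introduce the efficient frontier. WZ adapt their method to general rewards and penalties, and theirs is the only earlier proof of the present theorem that we know. Without discounting, a constant control is optimal (Harrison and Sunar 2015; see Campbell et al. 2025 for general costs). That reduction is not available here.

**Legendre Transforms in Free-Boundary Problems.** Taking a derivative as a coordinate is a classical way to fix a free boundary (Kinderlehrer and Nirenberg 1977). Closest to our use is Bayraktar and Young (2011), who show that a game of control and stopping with a two-piece linear payoff is dual to a boundary-value problem on a fixed interval. They analyze the game first and transfer the conclusions to the dual problem. A recent preprint (arXiv:2612.36554) goes in the same direction as we do, for a game whose dual equation is linear. Our dual equation is nonlinear, and its advantage is that the degeneracy of the belief process supplies the two bracketing solutions. We have not seen this observation in the sequential testing literature. Truncating a nonlinearity and then showing that the truncation is inactive is a standard device for boundary-value problems.

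## 3. Problem Formulation

A decision maker tests $H_0$ against $H_a$ using experiments, or controls, from $\mathcal S=\{1,\dots,N\}$. Control $i$ has information quality $\eta_i>0$ and cost rate $c_i$. If $M_t$ is the control in use at time $t$, the posterior probability of $H_a$ follows

$$d\pi_t=\sqrt{\eta_{M_t}}\,\pi_t(1-\pi_t)\,dB_t,\qquad \pi_0=y\in(0,1). \tag{1}$$

This is the usual filtering equation, and it is the state equation of the problem posed in §5 of WZ.

An *admissible policy* consists of a filtered probability space with a Brownian motion $B$, a progressively measurable $\mathcal S$-valued process $M$, a finite stopping time $T$, and a $[0,1]$-valued solution of (1) up to time $T$.

At belief $y$, accepting $H_0$ and accepting $H_a$ pay, respectively,

$$g_0(y)=R_0(1-y)-\kappa_0y,\qquad g_a(y)=R_ay-\kappa_a(1-y).$$

Put $G=\max\{g_0,g_a\}$. Given a discount rate $\lambda>0$, the payoff of a policy and the value function are

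$$J(y;M,T)=E\left[e^{-\lambda T}G(\pi_T)-\int_0^Te^{-\lambda t}c_{M_t}\,dt\right],\qquad V(y)=\sup J(y;M,T), \tag{2}$$

where the supremum is over admissible policies. WZ leave the signs of the data implicit in the words cost, reward and penalty. We need only

$$R_0+\kappa_a>0,\qquad R_a+\kappa_0>0,\qquad \lambda\min\{R_0,R_a\}+\min_ic_i>0. \tag{3}$$

The first two inequalities say that in each state the correct decision pays more than the incorrect one. The third is automatic when costs are positive and rewards are nonnegative.

DEFINITION 1. An *interval policy* is given by beliefs $0<l=\zeta_0<\zeta_1<\dots<\zeta_{D+1}=u<1$ and controls $i_0,\dots,i_D$, with consecutive controls distinct. It uses $M_t=m(\pi_t)$, where $m=i_k$ on $[\zeta_k,\zeta_{k+1})$, and stops when $\pi_t$ first leaves $[l,u)$.

**Remark 1.** WZ maximize over interval policies. These are admissible (§EC.1.1), so an interval policy that attains $V$ also solves their problem. They also ask that $M$ be right-continuous. We drop this requirement because $m(\pi_t)$ itself violates it at a switching belief.

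## 4. The Structure of the Optimal Policy

### 4.1. The Ordering of Controls

Following WZ, label the controls so that $1,\dots,\tilde N$ are the vertices of the *efficient frontier*. This means that $\eta_1<\dots<\eta_{\tilde N}=\max_i\eta_i$, that the slopes

$$s_j=\frac{c_{j+1}-c_j}{\eta_{j+1}-\eta_j},\qquad 1\le j<\tilde N,$$

are positive and strictly increasing, and that $c_i\ge\phi(\eta_i)$ for all $i\in\mathcal S$. Here $\phi$ interpolates the points $(\eta_j,c_j)$, $j\le\tilde N$, linearly. We set $\phi=c_1$ to the left of $\eta_1$, to allow for controls that are less informative than control 1 and no cheaper. In particular, $c_1=\min_ic_i$.

Put $s_0=0$ and $s_{\tilde N}=\infty$. A real number $s\in[s_{j-1},s_j]$ is a subgradient of the convex function $\phi$ at $\eta_j$, so $c_i\ge c_j+s(\eta_i-\eta_j)$ for every $i$. That is,

$$s_{j-1}\le s\le s_j\quad\Longrightarrow\quad \eta_js-c_j=\max_{i\in\mathcal S}\,\{\eta_is-c_i\}. \tag{4}$$

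### 4.2. The Optimal Interval Policy

Write $\Gamma f(y)=\tfrac12y^2(1-y)^2f''(y)$.

THEOREM 1 (WZ, Theorem 2). *Assume (3) and label the controls as in §4.1. There is an interval policy that attains $V(y)$ for every $y\in(0,1)$ and whose controls have the following properties:*

*i) $i_k\in\{1,\dots,\tilde N\}$ for $0\le k\le D$;*

*ii) $|i_k-i_{k-1}|=1$ for $1\le k\le D$;*

*iii) $i_0>\dots>i_{k'}<\dots<i_D$ for some $k'\in\{0,\dots,D\}$.*

*On the interval $(l,u)$ of this policy, $V$ is twice continuously differentiable and*

$$\eta_i\Gamma V(y)-c_i\le\lambda V(y)\quad\text{for all }i\in\mathcal S,\text{ with equality for }i=m(y). \tag{5}$$

*It is optimal to stop and reject $H_a$ at beliefs in $[0,l]$, to stop and reject $H_0$ at beliefs in $[u,1]$, and to experiment at beliefs in $(l,u)$.*

The idea of the proof is as follows. Solving (5) for $\Gamma V$ gives the single equation $\Gamma V=F(V)$, where

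$$F(v)=\min_{i\in\mathcal S}\frac{c_i+\lambda v}{\eta_i}. \tag{6}$$

Thus $F(v)$ is the lowest price of a unit of information when the cost of delay, $\lambda v$, is included. We seek a convex solution tangent to both $g_0$ and $g_a$.

Imagine a line rolling along the graph of such a solution, starting as $g_0$ and turning until it is parallel to $g_a$. The equation dictates how fast the point of contact moves. If that point starts at 0, it stays there, and the line finishes above $g_a$. If it starts at 1, it also stays there, and the line finishes below $g_a$. For some starting point $l$ in between, the line finishes exactly on $g_a$.

Properties i)–iii) then follow from (4). Since $V$ is convex and $F$ is increasing, $\Gamma V=F(V)$ first falls and then rises. Being continuous, it crosses the levels $s_j$ one at a time.

## 5. Discussion

The proof also gives a way to compute the policy. Every root of equation (9) below produces $V$, and is therefore the left endpoint of $\{V>G\}$. Hence the root is unique and can be found by bisection on $[0,1]$. The switching beliefs are read off afterwards from the equations $F(V(y))=s_j$.

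The construction uses only the positivity and Lipschitz continuity of the nonlinearity, so its length does not depend on the menu. It does rely on there being exactly two terminal decisions, since with more the continuation region may have several components. We neither use nor reprove the diffusion limit of WZ (their Theorem 1) or their variant with prescribed error probabilities (their Theorem 3).

## References

Bayraktar E, Young VR (2011) Proving regularity of the minimal probability of ruin via a game of stopping and control. *Finance and Stochastics* 15(4):785–818.

Campbell S, Gaitsgori G, Groenewald R (2025) A sequential testing problem with signal control. arXiv:2509.18209.

*Explicit stopping rules in a finite-horizon controller–stopper game* (2026) Preprint, arXiv:2612.36554.

Harrison JM, Sunar N (2015) Investment timing with incomplete information and multiple means of learning. *Operations Research* 63(2):442–457.

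Karatzas I, Shreve SE (1991) *Brownian Motion and Stochastic Calculus*, 2nd ed. (Springer).

Kinderlehrer D, Nirenberg L (1977) Regularity in free boundary problems. *Annali della Scuola Normale Superiore di Pisa* 4(2):373–391.

Moscarini G, Smith L (2001) The optimal level of experimentation. *Econometrica* 69(6):1629–1644.

Shiryaev AN (1967) Two problems of sequential analysis. *Cybernetics* 3(2):63–69.

Teschl G (2012) *Ordinary Differential Equations and Dynamical Systems* (American Mathematical Society).

Wang Z, Zenios S. Adaptive design of clinical trials: A sequential learning approach. Manuscript submitted to *Operations Research*.

---

# Electronic Companion

## Appendix EC.1. Proof of Theorem 1

The proof has four steps. Step I records the standard tools, Step II constructs a candidate value function, Step III bounds $V$ from above and below, and Step IV combines these.

### EC.1.1. Step I: Preliminaries

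We use the following textbook facts.

**(a)** An ordinary differential system with a locally Lipschitz right side, defined on the whole space, has a unique solution through each point. The solution continues as long as it stays bounded, and it depends continuously on its initial value (Teschl 2012, Chapter 2).

**(b)** Itô's formula holds for a function of a continuous semimartingale whenever the function has an absolutely continuous derivative. The values assigned to the second derivative on a Lebesgue null set do not matter (Karatzas and Shreve 1991, §3.7, Problem 7.3).

**(c)** If $\sigma:\mathbb R\to\mathbb R$ is Borel and lies between two positive constants, then $dX_t=\sigma(X_t)\,dB_t$ has a weak solution from each starting point, unique in law (Engelbert and Schmidt; see Karatzas and Shreve 1991, Theorems 5.5.4 and 5.5.7).

Every interval policy is admissible. Indeed, apply (c) with $\sigma(y)=\sqrt{\eta_{m(y)}}\,y(1-y)$ on $[l,u)$ and $\sigma=1$ elsewhere. Up to the exit time $T$, the solution is a martingale in $[0,1]$. Hence $(\inf\sigma^2)\,E[T]\le1$, and $T$ is finite.

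The function $F$ in (6) is Lipschitz and strictly increasing, and $F(v)>0$ for $v>-c_1/\lambda$. By its definition,

$$\max_{i\in\mathcal S}\,\{\eta_iF(v)-c_i\}=\lambda v. \tag{7}$$

### EC.1.2. Step II: Construction from Tangent Lines

LEMMA EC.1. *Let $Q:\mathbb R\to(0,\infty)$ be Lipschitz. There are $0<l<u<1$ and a convex function $U\ge G$ on $[0,1]$, with Lipschitz derivative, such that*

$$U=g_0\text{ on }[0,l],\qquad U=g_a\text{ on }[u,1],\qquad U\in C^2(l,u)\text{ and }\Gamma U=Q(U)\text{ on }(l,u).$$

*Proof of Lemma EC.1.* Write $g_0(y)=R_0+p_0y$ and $g_a(y)=-\kappa_a+p_ay$. Then $p_a-p_0=(R_0+\kappa_a)+(R_a+\kappa_0)>0$. For $l\in[0,1]$, consider on $p_0\le p\le p_a$ the system

$$x'(p)=\frac{x^2(1-x)^2}{2\,Q(b+px)},\qquad b'(p)=-x,\qquad x(p_0)=l,\quad b(p_0)=R_0. \tag{8}$$

Here $b(p)$ will be the intercept of the tangent line of slope $p$, and $x(p)$ its point of contact.

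The right side of (8) is locally Lipschitz. Through every point with $x\in\{0,1\}$ there is a solution with $x$ constant. By uniqueness, $x\equiv l$ if $l\in\{0,1\}$, and $x$ stays in $(0,1)$ otherwise. In particular $|b'|\le1$. By (a), the solution exists on all of $[p_0,p_a]$ and is continuous in $l$.

For $l=0$ we have $b(p_a)=R_0>-\kappa_a$. For $l=1$ we have

$$b(p_a)=R_0-(p_a-p_0)=-\kappa_a-(R_a+\kappa_0)<-\kappa_a.$$

By the intermediate value theorem, some $l\in(0,1)$ gives

$$b(p_a)=-\kappa_a. \tag{9}$$

Fix this $l$ and put $u=x(p_a)$. Since $0<x<1$, we have $x'>0$. Thus $x$ is a $C^1$ diffeomorphism of $[p_0,p_a]$ onto $[l,u]\subset(0,1)$. Define $U$ on $[l,u]$ by

$$U(x(p))=b(p)+p\,x(p).$$

Differentiating and using $b'=-x$ gives $U'(x(p))=p$. So $U'$ is the inverse of $x$, which shows that $U\in C^2[l,u]$ and $U''(x(p))=1/x'(p)>0$. By (8), this says that $\Gamma U=Q(U)$.

The tangent of $U$ at $x(p)$ is the line $y\mapsto b(p)+py$. It equals $g_0$ at $l$ by the initial condition, and $g_a$ at $u$ by (9). Extend $U$ to $[0,1]$ along these two tangents. The extension is convex and has a Lipschitz derivative. It lies above its tangents, so $U\ge G$. □

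### EC.1.3. Step III: Two Bounds on the Value Function

LEMMA EC.2. *Let $W:[0,1]\to\mathbb R$ have a Lipschitz derivative. For every admissible policy,*

$$J(y;M,T)=W(y)+E\left[e^{-\lambda T}(G-W)(\pi_T)+\int_0^Te^{-\lambda t}\big(\eta_{M_t}\Gamma W(\pi_t)-c_{M_t}-\lambda W(\pi_t)\big)\,dt\right]. \tag{10}$$

*In particular, if $W\ge G$ and $\Gamma W\le F(W)$ almost everywhere, then $V\le W$.*

*Proof of Lemma EC.2.* Expand $e^{-\lambda t}W(\pi_t)$ on $[0,T]$ using (b). The integrand of the stochastic integral is bounded by a constant times $e^{-\lambda t}$, so that integral has mean zero. Taking expectations and substituting in (2) gives (10). Under the additional hypotheses, both terms in the expectation are nonpositive, the second by (7). □

LEMMA EC.3. $\inf_{0<y<1}V(y)>-c_1/\lambda$.

*Proof of Lemma EC.3.* Let $h(y)=\sqrt{y(1-y)}$, let $R=\min\{R_0,R_a\}$, and let $C$ be a Lipschitz constant of $G$. Since $G(0)=R_0$, $G(1)=R_a$ and $h(y)\ge\min\{y,1-y\}$, we have $G\ge R-Ch$.

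Use control 1 until a fixed time $t$. The belief stays in $(0,1)$, because the coefficient in (1) is Lipschitz and vanishes at the endpoints. Direct differentiation gives $\Gamma h=-h/8$. Hence $e^{\eta_1t/8}h(\pi_t)$ is a nonnegative local martingale, and $E[h(\pi_t)]\le e^{-\eta_1t/8}$. Therefore

$$V(y)\ge-\frac{c_1}{\lambda}+e^{-\lambda t}\left(R+\frac{c_1}{\lambda}-Ce^{-\eta_1t/8}\right).$$

The right side does not depend on $y$, and by (3) the bracket is positive for large $t$. □

### EC.1.4. Step IV: Proof of Theorem 1

**The candidate.** By Lemma EC.3, we can choose $\gamma$ with $-c_1/\lambda<\gamma<\inf V$. The function $Q(v)=F(\max\{v,\gamma\})$ is positive and Lipschitz. Let $l$, $u$ and $U$ be given by Lemma EC.1.

To remove the truncation, put $\delta=\max\{\gamma-\min U,\,0\}$ and $W=U+\delta$. Then $W\ge\max\{U,\gamma\}\ge G$. Since $\Gamma U=0$ outside $[l,u]$, at every point other than $l$ and $u$ we have

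$$\Gamma W=\Gamma U\le Q(U)\le F(W).$$

Lemma EC.2 gives $W\ge V$, so $\min W\ge\inf V>\gamma$. If $\delta$ were positive, $\min W$ would equal $\gamma$. Hence $\delta=0$ and $U>\gamma$, and we obtain

$$V\le U\ \text{ on }(0,1),\qquad \Gamma U=F(U)\ \text{ on }(l,u). \tag{11}$$

**The controls.** On $[l,u]$ the function $S=F(U)$ is positive and continuous. By (11), $U$ is strictly convex there. Let $z$ be its minimizer on $[l,u]$. Since $F$ is strictly increasing, $S$ is strictly decreasing on $[l,z]$ and strictly increasing on $[z,u]$.

Let $\zeta_1<\dots<\zeta_D$ be the points of $(l,u)\setminus\{z\}$ at which $S$ equals one of the levels $s_1,\dots,s_{\tilde N-1}$. Each level contributes at most two points. Put $\zeta_0=l$ and $\zeta_{D+1}=u$.

On $[\zeta_k,\zeta_{k+1}]$, $S$ cannot take values strictly on both sides of a level, since it would then equal that level at an interior point other than $z$. As $S$ is not constant there, it maps this interval into $[s_{i_k-1},s_{i_k}]$ for exactly one $i_k\in\{1,\dots,\tilde N\}$.

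At each $\zeta_k$ with $1\le k\le D$, $S$ passes strictly monotonically through one level. Thus $i_k=i_{k-1}-1$ if $\zeta_k<z$, and $i_k=i_{k-1}+1$ if $\zeta_k>z$. These data define an interval policy satisfying i)–iii), where $k'$ is the number of the points $\zeta_1,\dots,\zeta_D$ below $z$. By (4), (7) and (11),

$$\eta_{m(y)}\Gamma U(y)-c_{m(y)}=\max_{i\in\mathcal S}\,\{\eta_i\Gamma U(y)-c_i\}=\lambda U(y),\qquad l<y<u. \tag{12}$$

**Optimality.** Apply (10) to this policy with $W=U$. Before $T$ the belief lies in $[l,u)$, so the integral vanishes by (12); the single point $l$ is immaterial by (b). At time $T$ the belief lies outside $(l,u)$, where $U=G$, so the terminal term vanishes too. The policy therefore earns $U(y)$ from every $y$. By (11), it is optimal and $V=U$. The same computation applies if the policy stops on first leaving $(l,u)$.

The smoothness of $V$ now follows from Lemma EC.1, and (5) is (12). On $[0,l]$ we have $U=g_0$, so stopping and rejecting $H_a$ is optimal. On $[u,1]$ we have $U=g_a$, so stopping and rejecting $H_0$ is optimal. On $(l,u)$, strict convexity places $U$ strictly above both tangents $g_0$ and $g_a$, so experimenting is strictly better than stopping. □
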